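\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\dt}{\Delta\tau}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\en}[1]{\|#1\|_{\mathrm{e}}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{c}}}

\begin{document}

\title{A Short Proof of Exact Recovery in Rank-1 Image Alignment\\
via a One-Sided Projection Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Li, Tofighi and Monga that alternating minimization
recovers a rank-1 matrix, a sparse matrix and a set of alignment parameters at
a linear rate. We give a short, self-contained proof with explicit constants.
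It writes the error of a rank-1 projection as a sum of two outer products, both
controlled through the right singular vector alone, after which the induction
step consists of two estimates. The published proof uses two conditions that
the published statement omits, one on the number of images and one on the
initialization. We show by counterexamples that the statement is false if
either is simply dropped, and we prove all of its conclusions, for the same
parameter ranges, under weaker forms of both.
\end{abstract}

\begin{IEEEkeywords}
Image alignment, robust principal component analysis, alternating minimization,
exact recovery, linear convergence
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ligned} photographs of one scene agree up to a gain factor,
except at the few pixels affected by occlusion or motion. Stacked as columns,
they form a rank-1 matrix plus a sparse matrix. A small misalignment adds, to
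first order, a third matrix whose columns lie in known low-dimensional
subspaces. Li, Tofighi and Monga~\cite{li} built a panoramic stitching system
on an iteration that separates these three components. Their main
result~\cite[Theorem~1]{li} says that the separation is exact in the limit and
that the errors decay geometrically. This paper concerns the proof of that
result.

\subsection{Related Previous Work}
Exact separation of a low-rank and a sparse matrix was first obtained by convex
programming~\cite{chandra,candes}. RASL~\cite{rasl} brought this model to batch
alignment by repeatedly linearizing the warps. Guarantees for convex programs of
the resulting type were studied in~\cite{wright,ganesh}.

On the non-convex side, Netrapalli {\it et al.}~\cite{netrapalli} alternate
low-rank projection with hard thresholding. Their induction keeps the estimated
support inside the true one while the entrywise error shrinks. The analysis
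in~\cite{li} extends this induction to soft thresholding and to the alignment
term. It is the closest work to ours, and the only earlier proof of the theorem
that we know.

Entrywise perturbation of singular vectors is also a subject of its own; see
Fan {\it et al.}~\cite{fan} and Cape {\it et al.}~\cite{cape}. The latter work
combines exact decompositions with the two-to-infinity norm, of which our
column norm is a transposed and rescaled version. Reading entrywise bounds off
the singular vector equations is a standard device, used in
both~\cite{netrapalli} and~\cite{li}.

\subsection{Motivation and Contributions}
Nearly all of the work in~\cite{li} lies in one induction step. There the
perturbation is split into three matrices, four technical lemmas are proved,
both singular vectors of the iterate are shown to be incoherent, and a
four-term expansion of the error is estimated twice. Most of this turns out to
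be avoidable. Our \textbf{contributions} are the following.
\begin{enumerate}
\item We carry out the induction step with one elementary lemma on rank-1
projections and two estimates. No result from~\cite{li} and no perturbation
theorem is invoked.
\item We correct the hypotheses. The proof in~\cite{li} assumes $n\geq5\mu^2$,
where $n$ is the number of images and $\mu$ the incoherence. It also treats the
initial alignment parameters as a least-squares fit, although the printed
algorithm sets them to zero. We need only $n>\mu^2$, which is sharp. We cover
the least-squares start with no further condition, and the zero start under a
bound on the initial misalignment. The zero start can fail without such a
bound.
\item We give explicit constants, and the admissible fraction of corrupted
entries per row no longer depends on the number of transformation parameters.
\end{enumerate}

Section~\ref{sec:main} states the theorem and reduces it to the induction step,
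which is proved in Section~\ref{sec:step}. Section~\ref{sec:examples} contains
the counterexamples, on which the proof does not depend.
Section~\ref{sec:conclusion} concludes.

\section{Exact Recovery via Rank-1 and Sparse Decomposition}\label{sec:main}
We recall the model and the algorithm of~\cite{li} in~\ref{subsec:model},
analyze them in~\ref{subsec:analysis}, and compare with the earlier analysis
in~\ref{subsec:relation}.

{\bf Notation:} For a vector, $\|x\|$ is the Euclidean norm. For a matrix,
$\|X\|_2$, $\|X\|_F$ and $\|X\|_{\ell_\infty}$ are the spectral norm, the
Frobenius norm and the largest modulus of an entry. The standard basis vectors
are $e_j$. For $X\in\mathbb{R}^{m\times n}$ and $x\in\mathbb{R}^p$ we use the
scaled \emph{entry} and \emph{column} norms
\[
\en{X}=\sqrt{mn}\,\|X\|_{\ell_\infty},\qquad
\en{x}=\sqrt{p}\,\|x\|_{\ell_\infty},\qquad
\cn{X}=\sqrt{n}\,\max_j\|Xe_j\|.
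\]
Thus $\|X\|_2\leq\|X\|_F\leq\cn{X}\leq\en{X}$ and $\en{xy^T}=\en{x}\en{y}$.

\subsection{Alignment Model and Algorithm}\label{subsec:model}
There are $n\geq2$ images of $m$ pixels each. Image $j$ has a known Jacobian
$J_j\in\mathbb{R}^{m\times d}$ with reduced QR decomposition $J_j=Q_jR_j$. As is
implicit in~\cite{li}, $J_j$ has full column rank, so its pseudo-inverse
satisfies $J_j^\dag J_j=I$ and $J_jJ_j^\dag=Q_jQ_j^T=:P_j$. For
$\dt=[\dt_1,\dots,\dt_n]\in\mathbb{R}^{d\times n}$ put
$J(\dt)=\sum_jJ_j\dt_je_j^T$. The data matrix is
\[
D=L^*+S^*-J(\dt^*),\qquad L^*=\sigma^*u^*v^{*T},
\]
with $\sigma^*>0$ and unit vectors $u^*,v^*$.

Algorithm~\ref{alg} estimates $L^*$, $S^*$ and $\dt^*$. In it,
$\cT_1\{X\}=\sigma uv^T$ is the leading term of the singular value
decomposition of $X$, and $\cS_\zeta$ is the usual soft thresholding, which
maps each entry $x$ to $\mathrm{sign}(x)\max\{|x|-\zeta,0\}$. The zero start is
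the one printed in~\cite[Algorithm~1]{li}. The least-squares start is that
of~\cite[Algorithm~3]{li} for a single overlapping region.

\begin{algorithm}[h]
\caption{Alternating Minimization of Li, Tofighi and Monga}\label{alg}
\begin{algorithmic}[1]
\STATE $L^0=0$, \ $\zeta_0=\beta_0\|D\|_2/\sqrt{mn}$, \ $S^0=\cS_{\zeta_0}\{D\}$.
\STATE $\dt^0=0$ (\emph{zero start}), or $\dt_j^0=J_j^\dag(S^0-D)e_j$ for all
$j$ (\emph{least-squares start}).
\FOR{$k=1,\dots,K$}
\STATE $L^k=\cT_1\{D+J(\dt^{k-1})-S^{k-1}\}$,
\STATE $\zeta_k=\beta_1q^k\|L^k\|_2/\sqrt{mn}$,
\STATE $S^k=\cS_{\zeta_k}\{D+J(\dt^{k-1})-L^k\}$,
\STATE $\dt_j^k=J_j^\dag(L^k+S^k-D)e_j$ for all $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}\label{subsec:analysis}
The assumptions are those of~\cite{li}, with positive parameters and for all
indices $i,j$:
\begin{enumerate}
\item[A.1] $\|R_j\dt_j^*\|\leq\gamma\sigma^*/\sqrt{nd}$;
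\item[A.2] $\en{u^*}\leq\mu$ and $\en{v^*}\leq\mu$;
\item[A.3] $S^*$ has at most $\alpha_1m$ non-zeros per column and $\alpha_2n$
per row;
\item[A.4] $\|Q_j^Te_i\|\leq\nu\sqrt{d/m}$;
\item[A.5] $\|Q_j^Tu^*\|\leq\kappa\sqrt{d/m}$;
\item[A.6] $\sum_{l\neq j}\|Q_l^TQ_j\|_2\leq(n-1)\delta$.
\end{enumerate}
Since $\|u^*\|=1$ and $\|Q_j\|_F^2=d$, we have $\mu,\nu\geq1$. Put
$\tmu=\mu^2+\gamma\nu$.

\begin{theorem}\label{thm}
Assume A.1--A.6 and $n>\mu^2$. Choose any $C_\delta,\eta>0$ for which
$C_q:=\mu^2/n+\mu^2C_\delta+20\eta<1$, and set
\[
C_{\alpha_1}=\frac{\eta^4}{25\tmu^2\nu^2d},\qquad
C_{\alpha_2}=\frac{\eta}{\mu^2},\qquad
C_d=\frac{\eta\sqrt{m}}{2\kappa\nu}.
\]
Let $\alpha_1\leq C_{\alpha_1}$, $\alpha_2\leq C_{\alpha_2}$, $d\leq C_d$,
$\delta\leq C_\delta$ and $C_q\leq q<1$. Run Algorithm~\ref{alg} with any
\[
\beta_0\in\left[\frac{\tmu\sigma^*}{\|D\|_2},\frac{2\tmu\sigma^*}{\|D\|_2}\right],
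\qquad\beta_1\in[2\tmu,2.2\tmu],
\]
either from the least-squares start or, if $\gamma\nu\leq\eta\mu$, from the
zero start. Then $\supp(S^k)\subset\supp(S^*)$ for all $k\geq0$. Moreover, for
every $\varepsilon>0$ and every
$K\geq\log_q\big(\varepsilon/(\beta_0\|D\|_2)\big)$,
\[
\|L^K-L^*\|_F\leq\varepsilon,\qquad
\|S^K-S^*\|_{\ell_\infty}\leq\frac{5\varepsilon}{\sqrt{mn}},\qquad
\|\dt^K-\dt^*\|_F\leq M\varepsilon,
\]
where $M=\max_j\|J_j^\dag\|_2$.
\end{theorem}

\begin{proof}
Dividing $D,L^*,S^*,\dt^*$ and $\varepsilon$ by $\sigma^*$ divides every iterate
by $\sigma^*$, so we may assume $\sigma^*=1$. Define the errors
\[
Z^k=L^k-L^*,\qquad E^k=S^*-S^k,\qquad H^k=J(\dt^k-\dt^*),
\]
and let $\cP X=\sum_jP_jXe_je_j^T$. Then $\cP H^k=H^k$ and
$\cn{\cP X}\leq\cn{X}$. Since $D+J(\dt^k)=L^*+S^*+H^k$, the iteration reads
\begin{equation}\label{eq:rec}
L^{k+1}=\cT_1\{L^*+E^k+H^k\},\quad
S^{k+1}=\cS_{\zeta_{k+1}}\{S^*+H^k-Z^{k+1}\},\quad
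H^{k+1}=\cP(Z^{k+1}-E^{k+1}).
\end{equation}
We use two immediate facts. First, applying A.4 to $H_{ij}=e_i^TQ_jQ_j^THe_j$
shows that
\begin{equation}\label{eq:flat}
\cP H=H\quad\Longrightarrow\quad\en{H}\leq\nu\sqrt{d}\,\cn{H}.
\end{equation}
Second, $\cS_\zeta$ sends $[-\zeta,\zeta]$ to zero and moves no entry by more
than $\zeta$. Hence, for $S=\cS_\zeta\{S^*+Y\}$,
\begin{equation}\label{eq:soft}
\|Y\|_{\ell_\infty}\leq\zeta\quad\Longrightarrow\quad
\supp(S)\subset\supp(S^*)\ \text{ and }\ \|S-S^*\|_{\ell_\infty}\leq2\zeta.
\end{equation}

Let $r_k=\eta q^k/(\nu\sqrt{d})$, and note that $r_k\leq\eta q^k$ and
$20\eta<q<1$. We claim that for all $k\geq0$,
\begin{equation}\label{eq:inv}
\supp(S^k)\subset\supp(S^*),\qquad\en{E^k}\leq5\tmu q^k,\qquad
\en{Z^k}\leq\tmu q^k,\qquad\cn{H^k}\leq\mu r_k.
\end{equation}
By A.3 and $\alpha_1\leq C_{\alpha_1}$, the first two assertions imply
\begin{equation}\label{eq:Ecol}
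\cn{E^k}\leq\sqrt{\alpha_1}\,\en{E^k}\leq\eta r_k.
\end{equation}
Also, A.5 and $d\leq C_d$ give
\begin{equation}\label{eq:Pu}
\|P_ju^*\|\leq r_0/2\leq\eta/2\qquad\text{for all }j.
\end{equation}

Consider $k=0$. We have $\en{Z^0}=\en{L^*}\leq\mu^2$ by A.2, and
$\cn{J(\dt^*)}\leq\gamma/\sqrt{d}$ by A.1. With~\eqref{eq:flat} this gives
$\en{D-S^*}\leq\tmu$. Since $\sqrt{mn}\,\zeta_0\in[\tmu,2\tmu]$, the first two
assertions follow from~\eqref{eq:soft}. For the least-squares start,
$H^0=\cP(-L^*-E^0)$, so~\eqref{eq:Ecol} and~\eqref{eq:Pu} yield
$\cn{H^0}\leq\mu r_0/2+\eta r_0\leq\mu r_0$. For the zero start,
$\cn{H^0}\leq\gamma/\sqrt{d}\leq\mu r_0$. The passage from $k$ to $k+1$ is
proved in Section~\ref{sec:step}.

Finally, the condition on $K$ gives
$\tmu q^K\leq\beta_0\|D\|_2\,q^K\leq\varepsilon$. The bounds on $L^K$ and $S^K$
now follow from~\eqref{eq:inv}. Because $\dt_j^K-\dt_j^*=J_j^\dag H^Ke_j$, we
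also get $\|\dt^K-\dt^*\|_F\leq M\|H^K\|_F\leq M\mu r_K\leq M\varepsilon$.
\end{proof}

\begin{remark}
If $n\geq5\mu^2$, one may take $C_\delta=1/(20\mu^2)$, $\eta=1/40$ and any
$q\in[3/4,1)$. For general $n>\mu^2$ we have
$\mu^2/n\leq\mu^2/(\lfloor\mu^2\rfloor+1)<1$, so $C_\delta$, $\eta$ and the
range of $q$ can be chosen in terms of $\mu$ alone. Thus $C_{\alpha_1}$ and
$C_d$ have the orders $d^{-1}$ and $\sqrt{m}$ stated in~\cite{li}, while
$C_{\alpha_2}$ improves from order $d^{-1/2}$ to order $1$.
\end{remark}

\subsection{Relationship to the Original Analysis}\label{subsec:relation}
The conclusions of Theorem~\ref{thm}, the ranges of $\beta_0,\beta_1$ and the
iteration count are those of~\cite[Theorem~1]{li}. Two of our hypotheses are
absent from that statement, but its proof uses stronger ones.

First, Lemma~2 in the supplement of~\cite{li} assumes $n\geq5\mu^2$. Our
condition $n>\mu^2$ is a restriction only when $S^*=0$: otherwise
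$\alpha_2\geq1/n$, and it follows from $\alpha_2<\mu^{-2}$.

Second, the induction in~\cite{li} uses the identity
$J(\dt^k-\dt^*)=\cP(Z^k-E^k)$ also at $k=0$, where it says precisely that
$\dt^0$ is the least-squares start. For that start Theorem~\ref{thm} allows
every $\gamma$. For the zero start, recall that A.2 stays true when $\mu$ is
increased. Every $\gamma$ is therefore covered by replacing $\mu$ with
$\max\{\mu,40\gamma\nu\}$ throughout, including in $\beta_0$ and $\beta_1$,
provided $n\geq5\mu^2$ for the new value.

We keep the outline of the induction from~\cite{netrapalli,li}. The thresholding
argument~\eqref{eq:soft}, the scale $1/(\nu\sqrt{d})$ and the summation behind
Lemma~\ref{lem:H} also come from~\cite{li}. The savings have two sources.
By~\eqref{eq:Ecol}, whole columns of $E^k$ are already small on the scale of
$H^k$, so we never split $H^k$ or study how $E^k$ meets the subspaces. And the
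identity~\eqref{eq:id} below does not contain the left singular vector, so the
incoherence of that vector is never needed. This removes the equation that is
quadratic in the perturbation, together with the four-term expansion.

\section{Proof of the Key Induction Step}\label{sec:step}
We keep the hypotheses of Theorem~\ref{thm} and $\sigma^*=1$. Put
$\theta=\mu^2(1/n+\delta)$, so that $\theta+20\eta\leq q<1$. The first lemma
records our only use of A.6.

\begin{lemma}\label{lem:H}
If $\cP H=H$, then $\|P_jHx\|\leq\theta\mu^{-2}\cn{H}\en{x}$ for all $j$ and
all $x\in\mathbb{R}^n$, and $\|H\|_2\leq\cn{H}/\mu$.
\end{lemma}
\begin{proof}
Write $P_jHx=\sum_lx_lP_jP_lHe_l$. Here $|x_l|\,\|He_l\|\leq\en{x}\cn{H}/n$, and
$\sum_l\|P_jP_l\|_2\leq1+n\delta$ by A.6. This proves the first bound. As
$(H^THx)_j=(He_j)^TP_jHx$, it follows that
$\en{H^THx}\leq\mu^{-2}\cn{H}^2\en{x}$. Now take for $x$ a leading eigenvector
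of $H^TH$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\|N\|_2\leq t\leq1/10$ and $\cn{N}\leq\mu t$, and write
$\cT_1\{L^*+N\}=\sigma uv^T$. Then $|\sigma-1|\leq t$ and
\begin{equation}\label{eq:id}
\cT_1\{L^*+N\}-L^*=u^*z^T+(Nv)v^T,\qquad\text{where}\quad
\en{z}\leq3\mu t,\quad\en{v}\leq\frac{1+t}{1-t}\,\mu.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\sigma=\|L^*+N\|_2$ is the triangle inequality. Since
$\sigma uv^T=(L^*+N)vv^T$, the identity holds with $z=-(I-vv^T)v^*$. Next,
\begin{equation}\label{eq:v}
\sigma v=(L^*+N)^Tu=av^*+w,\qquad a=u^Tu^*,\quad w=N^Tu,
\end{equation}
where $|a|\leq1$, $\|w\|\leq t$ and $\en{w}\leq\cn{N}\leq\mu t$. Taking entry
norms in~\eqref{eq:v} gives the bound on $v$, and taking Euclidean norms gives
$|a|\geq1-2t$. Multiplying~\eqref{eq:v} by $I-vv^T$ gives $az=w-(v^Tw)v$, whence
\[
\en{z}\leq\frac{\mu t+t\en{v}}{1-2t}\leq\frac{2\mu t}{(1-t)(1-2t)}\leq3\mu t.
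\qedhere
\]
\end{proof}

Now assume~\eqref{eq:inv} at $k$, and abbreviate $E=E^k$, $H=H^k$, $r=r_k$.
By~\eqref{eq:Ecol}, Lemma~\ref{lem:H} and~\eqref{eq:flat},
\[
\|E\|_2\leq\cn{E}\leq\eta r,\qquad\|H\|_2\leq r,\qquad\en{H}\leq\mu\eta q^k.
\]
So Lemma~\ref{lem:rank} applies to $N=E+H$ with $t=2r\leq2\eta<1/10$. It gives
\[
Z^{k+1}=u^*z^T+(Ev+Hv)v^T,\qquad\en{z}\leq6\mu r,\qquad\en{v}\leq\rho\mu,
\]
where $\rho=(1+t)/(1-t)$ satisfies
$\rho\leq\rho^2=1+4t/(1-t)^2\leq1+10\eta\leq3/2$. We estimate this expression
once in each of our two norms.

\emph{Entries.} By A.3, $\en{Ev}\leq\alpha_2\en{E}\en{v}$. By the
Cauchy--Schwarz inequality, $\en{Hv}\leq\en{H}$. Using $\alpha_2\mu^2\leq\eta$,
we obtain
\[
\en{Z^{k+1}}\leq6\mu^2r+\rho^2\eta\cdot5\tmu q^k+\rho\mu^2\eta q^k
\leq15\eta\tmu q^k.
\]
Therefore $\en{Z^{k+1}}+\en{H}\leq16\eta\tmu q^k\leq\tmu q^{k+1}$. Since
$|\sigma-1|\leq1/10$, the scaled threshold
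$\sqrt{mn}\,\zeta_{k+1}=\beta_1\sigma q^{k+1}$ lies between $1.8\tmu q^{k+1}$ and
$2.42\tmu q^{k+1}$. By~\eqref{eq:rec} and~\eqref{eq:soft}, the first three
assertions of~\eqref{eq:inv} hold at $k+1$. In particular
$\cn{E^{k+1}}\leq\eta r$ by~\eqref{eq:Ecol}.

\emph{Columns.} Lemma~\ref{lem:H} gives $\|P_jHv\|\leq\theta\rho r$. Together
with~\eqref{eq:rec} and~\eqref{eq:Pu}, this yields
\begin{align*}
\cn{H^{k+1}}
&\leq\max_j\|P_ju^*\|\,\en{z}
 +\Big(\|E\|_2+\max_j\|P_jHv\|\Big)\en{v}+\cn{E^{k+1}}\\
&\leq\big(3\eta+\rho\eta+\rho^2\theta+\eta\big)\mu r
 \;\leq\;(\theta+16\eta)\mu r\;\leq\;\mu r_{k+1}.
\end{align*}
This is the last assertion of~\eqref{eq:inv} at $k+1$, and the proof of
Theorem~\ref{thm} is complete.\qed

\section{Necessity of the Two Conditions}\label{sec:examples}
We show that~\cite[Theorem~1]{li} cannot hold exactly as printed, even with
constants depending on $\mu,\nu,\kappa,\gamma$. In all examples $d=1$, $S^*=0$,
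and $m>n$ is an arbitrarily large power of two. The vectors $b,J_1,\dots,J_n$
are orthonormal with entries $\pm m^{-1/2}$; take columns of a normalized
Hadamard matrix, with any signs. Then $\nu=1$, and $\alpha_1,\alpha_2,\delta$ may
be taken arbitrarily small. In each case A.5 holds with $\kappa=1$. We allow any
$q\in(0,1)$ and any $\beta_0,\beta_1$ in the stated ranges. As in the case $k=0$
above, $\|D\|_{\ell_\infty}\leq\zeta_0$, so $S^0=0$.

\subsection{The Number of Images}
Let $L^*=(b+m^{-1/2}J_1)e_1^T$ and $\dt^*=(m^{-1/2},0,\dots,0)$. Then A.2 holds
with $\mu^2=n$, and A.1 holds with any given $\gamma$ once $m\geq n/\gamma^2$.
The matrix $D=be_1^T$ has rank one, and its columns are orthogonal to every
$J_j$. From either start, $L^k=D$, $S^k=0$ and $\dt^k=0$ for all $k\geq1$. Hence
recovery can fail when $n=\mu^2$.

\subsection{The Zero Start}
Fix $\mu\geq2$ and $\gamma\geq6\mu$, and let $n$ be large. Choose the signs so
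that $G=[J_1,\dots,J_n]$ has first row $m^{-1/2}(-1,1,\dots,1)$. Let
\[
L^*=bv^{*T},\qquad v^*=\frac{(\mu,c,\dots,c)^T}{\sqrt{n}},\qquad
c=\sqrt{\frac{n-\mu^2}{n-1}},\qquad\dt_j^*=-\frac{\gamma}{\sqrt{n}}.
\]
Then A.1 and A.2 hold, $D=bv^{*T}+\gamma n^{-1/2}G$, and
$D^TD=v^*v^{*T}+(\gamma^2/n)I$. From the zero start we get $L^1=Dv^*v^{*T}$, so
$D-L^1=\gamma n^{-1/2}G(I-v^*v^{*T})$. As $n\to\infty$,
\begin{align*}
\sqrt{mn}\,|(D-L^1)_{11}|&=\gamma\Big(1+\mu\,\frac{(n-1)c-\mu}{n}\Big)
\longrightarrow\gamma(1+\mu),\\
\sqrt{mn}\,\zeta_1&\leq2.2(\mu^2+\gamma)\sqrt{1+\gamma^2/n}
\longrightarrow2.2(\mu^2+\gamma).
\end{align*}
The first limit exceeds the second by
$\gamma(\mu-1.2)-2.2\mu^2\geq0.2\mu^2$. For all large $n$ we thus have
$S^1=\cS_{\zeta_1}\{D-L^1\}\neq0$, and the support claim fails. So the condition
$\gamma\nu\leq\eta\mu$ cannot be relaxed to $\gamma\nu\leq6\mu$.

Convergence itself can also fail. Take $n=10$, $\mu^2=2$, $\gamma=2\sqrt{10}$,
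$L^*=\frac13b\,(0,1,\dots,1)$ and $\dt^*=(-2,0,\dots,0)$. Suppose that
$\dt^{k-1}=0$ and $S^{k-1}=sL^*$ with $s\in[0,1]$, as holds for $k=1$. The two
terms of $D-S^{k-1}=2J_1e_1^T+(1-s)L^*$ have orthogonal row spaces and
orthogonal column spaces, so $L^k=2J_1e_1^T$. The non-zero entries of $L^*$ have
equal modulus, so $S^k=\cS_{\zeta_k}\{L^*\}=s'L^*$ with $s'\in[0,1]$, and then
$\dt^k=0$. Hence $L^k=2J_1e_1^T\neq L^*$ for all $k\geq1$.

\section{Conclusion}\label{sec:conclusion}
Exact recovery for rank-1 and sparse alignment follows from one identity for the
rank-1 projection, estimated once by entries and once by columns. The argument
shows that the rate is governed by $\mu^2(1/n+\delta)$, and it identifies the
conditions on the number of images and on the initialization that the original
statement needs. We have not optimized the numerical constants, and we have not
treated the extension to several overlapping regions in the supplement
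of~\cite{li}.

\end{document}
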